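\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}

\title{Safe learning under a reach-avoid constraint with rare failures:\\ matching upper and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model-free control of a stochastic system that may violate a reach-avoid specification with probability at most $\rho$, both during and after learning. In safety-critical applications $\rho$ is small, and the log-barrier guarantee of Ni and Kamgarpour then calls for at least $\min\{\eps,\rho\}^{-6}$ trajectories, in order, to reach accuracy $\eps$. We determine the sample complexity in this regime. Let $\nu\le\rho$ be the safety margin of the initial policy and $\kappa$ the Fisher condition number of the policy class. We give a policy gradient method that uses $\mathcal{O}(\kappa^3\rho\,\nu^{-2}\eps^{-2}\ln(\kappa/\beta))$ trajectories. With probability $1-\beta$, every policy it executes is feasible and no worse than the initial one, and the last is $\eps$-optimal up to a transfer error. Fisher non-degeneracy and small transfer error are needed only at feasible policies that are no worse than the initial one. Under these hypotheses, and for $\rho$ below a constant multiple of $1/\kappa$, we prove that every learner, safe or not, needs $\Omega(\kappa^3\rho\,\nu^{-2}\eps^{-2})$ trajectories.
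\end{abstract}

\section{Introduction}
An autonomous system is often required to arrive at a target without leaving a safe region. When the dynamics are random, this reach-avoid requirement is imposed as a bound $\rho$ on the probability of failure, and performance is optimized subject to that bound \cite{abate,schmid}. If the controller is learned on the physical system, the bound should also hold for each policy tried along the way. This is known as safe exploration. The more severe a failure is, the smaller $\rho$ will be, so the dependence of the learning cost on $\rho$ matters as much as its dependence on the accuracy $\eps$.

The work closest to ours is by Ni and Kamgarpour \cite{source}. Using the state augmentation of \cite{schmid}, they write the problem as a finite-horizon constrained Markov decision process (CMDP) and apply the log-barrier method of \cite{usmanova,nisafe}. Their main theorem gives safe exploration and $\tilde{\mathcal{O}}(\eta)$-optimality, up to a transfer error, from $\tilde{\mathcal{O}}(\eta^{-6})$ trajectories, where $\eta$ is the barrier weight. The same exponent was recently obtained with preference feedback \cite{chen}. However, $\eta$ may not exceed the initial safety margin, which is at most $\rho$. The resulting budget is therefore at least of order $\min\{\eps,\rho\}^{-6}$. The theorem also needs a constraint qualification, and it imposes its conditions on the policy class over the whole feasible set.

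Faster rates are known if safe exploration is not required. For Fisher non-degenerate policies, $\tilde{\mathcal{O}}(\eps^{-2})$ samples suffice without constraints \cite{fatkhullin}, and also when the constraint violation is only controlled on average \cite{mondal}. Variance-reduced policy gradient is nearly optimal in $\eps$ for unconstrained problems \cite{cesani}. With a generative model, tight tabular bounds are available for CMDPs \cite{vaswani} and for chance constraints \cite{luyi}. These scale with the inverse square of a safety margin, hence at least as $\rho^{-2}$. The model-free methods of \cite{luyi,mestres} treat chance constraints directly, but do not guarantee global optimality. To our knowledge, the optimal dependence of safe policy optimization on the risk level has not been determined.

In this paper, we determine it jointly with the dependence on the margin, the accuracy and the conditioning of the policy class. We prove the following.
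\begin{enumerate}
\item A penalty method with a moving threshold explores safely and reaches accuracy $\eps$ with $\mathcal{O}(\kappa^3\rho\nu^{-2}\eps^{-2}\ln(\kappa/\beta))$ trajectories (see Theorem~\ref{main}). If the initial policy leaves a fixed fraction of the risk unused, this replaces $\min\{\eps,\rho\}^{-6}$ by $\rho^{-1}\eps^{-2}$.
\item The guarantee holds under weaker hypotheses than in \cite{source}. In particular, its transfer error can vanish when the constraint is active at the optimum, which is impossible under the hypotheses of \cite{source} (see Section~\ref{sec:conv}).
\item The factor $\rho\nu^{-2}\eps^{-2}\ln(1/\beta)$ is necessary. When failures are rare, so is the factor $\kappa^3$, even for Fisher matrices of rank three and for learners that ignore safety (see Theorem~\ref{lower}).
\end{enumerate}
Section~\ref{sec:prob} states the control problem and Section~\ref{sec:cmdp} recalls its CMDP form. Section~\ref{sec:alg} presents the algorithm and both theorems, together with the ideas behind them. Section~\ref{sec:concl} lists open questions. Full proofs are in the appendix.

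\subsection{Notation}
We write $[n]:=\{0,\dots,n\}$ and $(x)_+:=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $A^\dagger$ is the pseudoinverse of $A$. In the theorems and proofs, $\mathcal{O}(\cdot)$ hides only absolute constants.

\section{Problem formulation}\label{sec:prob}
Consider a Markov decision process with Borel state and action spaces $\mathcal{S}$ and $\mathcal{A}$, horizon $H$, initial state $s_0$, and an unknown transition kernel. The stage rewards $r_t$ and the terminal reward $r_H$ take values in $[0,1]$. As in \cite[Assumption 2.2]{source}, $\mathcal{A}$ is compact, and the kernel and the rewards are continuous in the action.

Let $\mathcal{K}$ be the safe set and $\mathcal{G}\subset\mathcal{K}$ the goal set. A trajectory $\tau$ succeeds if $s_t\in\mathcal{G}$ for some $t\in[H]$ and all earlier states lie in $\mathcal{K}\setminus\mathcal{G}$. We set $\phi(\tau)=0$ in this case and $\phi(\tau)=1$ otherwise. For a policy $\pi$, define
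\[
R(\tau):=\frac{1}{H+1}\Big(\sum_{t\in[H-1]}r_t(s_t,a_t)+r_H(s_H)\Big),\qquad J(\pi):=\E^\pi[R],\qquad f(\pi):=\E^\pi[\phi].
\]
Thus $J\in[0,1]$ is the value of \cite{source} divided by $H+1$, and $f$ is the probability of failure.
\begin{prob}\label{problem}
Given a risk level $\rho\in(0,1]$, maximize $J(\pi)$ over all randomized history-dependent policies subject to $f(\pi)\le\rho$.
\end{prob}
The threshold $\delta$ of \cite{source} equals $1-\rho$. The learner obtains information only by executing a policy from $s_0$ and observing the trajectory.

\section{Formulation as a constrained Markov decision process}\label{sec:cmdp}
Append to the state a label that records whether the specification is already violated, already met, or undecided, and call the result $\ts_t$. Then $\phi$ is a function of $\ts_H$. If some policy is strictly feasible, Problem~\ref{problem} has an optimal policy that is Markov in $\ts_t$ \cite[Theorem 3.2]{source}. We fix any such policy $\pi^*$ and write $J^*:=J(\pi^*)$ and $f^*:=f(\pi^*)$.

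We search over Markov policies $\pi_t^{\theta_t}(a|\ts)$ with $\theta=(\theta_t)_{t\in[H-1]}\in\R^d$, and abbreviate their values by $J(\theta)$ and $f(\theta)$. The feasible and strictly feasible sets are
\[
\Theta:=\{\theta\mid f(\theta)\le\rho\},\qquad \Theta^\circ:=\{\theta\mid f(\theta)<\rho\}.
\]
\begin{definition}
An algorithm explores safely if the parameter of every policy that it executes or returns lies in $\Theta$.
\end{definition}
As in \cite{source}, learning starts from a strictly feasible policy.
\begin{assumption}\label{slater}
We are given $\theta(0)$ and $\nu>0$ with $f(\theta(0))\le\rho-\nu$.
\end{assumption}
We measure the margin in units of $\nu$ and define
\[
m(\theta):=\frac{\rho-f(\theta)}{\nu},\qquad \sigma:=\frac{\sqrt\rho}{\nu}.
\]
Since $\nu\le\rho\le1$, we have $\sigma\ge1$, $m\le\sigma$ and $1/\nu\le\sigma^2$.

\section{Moving penalty policy gradient approach}\label{sec:alg}
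The gradient of a log barrier has the margin in its denominator, so the margin must be measured very precisely at every iterate. This is expensive when failures are seldom observed. We instead maintain a number $z$ that is a lower bound on $m(\theta)$, and we penalize $z$ itself through
\begin{equation}\label{eq:penalty}
P(z,\eta):=\frac{4(\eta-z)_+^2}{\eta},\qquad \lambda:=-\partial_zP=8(1-z/\eta)_+ .
\end{equation}
The multiplier $\lambda$ is then known exactly. The threshold $\eta$ decreases geometrically from $1$ to about $\eps$, so that the margin is spent at the rate at which the optimality gap closes. Gradually relaxed or shifted constraint levels are also used in \cite{boob,hidden}.

\subsection{Estimating the gradients and the margin}
We keep the regularity condition of \cite[Assumption 4.2]{source}.
\begin{assumption}\label{smooth}
Each $\pi_t^{\theta_t}(\cdot|\ts)$ has a positive density with respect to a measure that does not depend on $\theta$, and this density is twice continuously differentiable in $\theta_t$. For $\theta\in\Theta$ and all $t,\ts,a$,
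\[
\|\nabla_{\theta_t}\log\pi_t^{\theta_t}(a|\ts)\|\le M_g,\qquad \|\nabla^2_{\theta_t}\log\pi_t^{\theta_t}(a|\ts)\|\le M_h .
\]
\end{assumption}
Set $G:=\sqrt HM_g$, $L:=G^2+M_h$ and $\Gamma:=L/G^2$. Let $p_\theta(\tau):=\prod_t\pi_t^{\theta_t}(a_t|\ts_t)$ and $\psi_\theta:=\nabla_\theta\log p_\theta$. To treat the reward and the constraint together, write
\[
(Y_r,U_r):=(R,J),\qquad (Y_c,U_c):=(-\phi/\nu,\,m).
\]
Learning proceeds in epochs. An epoch starts with $n$ trajectories $\tau_1,\dots,\tau_n$ from the current policy, which give
\begin{equation}\label{eq:batch}
\hat m:=\frac\rho\nu+\frac1n\sum_{i=1}^nY_c(\tau_i),\qquad \hat g_k:=\frac1n\sum_{i=1}^nY_k(\tau_i)\psi_\theta(\tau_i),\quad k\in\{r,c\}.
\end{equation}
Before each step from $\theta$ to $\theta+v$, we draw one more trajectory $\tau$ at $\theta$ and update
\begin{equation}\label{eq:rec}
\hat g_k\leftarrow\hat g_k+Y_k(\tau)\Big(\frac{p_{\theta+v}(\tau)}{p_\theta(\tau)}\psi_{\theta+v}(\tau)-\psi_\theta(\tau)\Big).
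\end{equation}
This is the recursive estimator of \cite{sarah,spider}, with importance weights as in \cite{xu}. On the feasible set, the second moment of $Y_c$ is at most $\rho/\nu^2$ rather than $1/\nu^2$, which leads to the following bounds.

\begin{proposition}\label{prop}
Let Assumptions~\ref{slater} and~\ref{smooth} hold.
\begin{enumerate}
\item The set $\Theta^\circ$ is open. On it, $\|\nabla J\|\le G$, $\|\nabla U_k\|\le G\sigma$ and $\|\nabla^2U_k\|\le L\sigma$ for $k\in\{r,c\}$. If $G\sigma\|v\|<m(\theta)$, the segment from $\theta$ to $\theta+v$ lies in $\Theta^\circ$.
\item Suppose an epoch with $n\ge2$ starts in $\Theta^\circ$ and takes at most $n$ steps, each determined by past data and of length at most $G/(Ln)$. Let $\alpha\in(0,1]$. With probability at least $1-6\exp(-n\alpha^2/(13\sigma^2))$, we have $|\hat m-m(\theta)|\le\alpha$ at the start, and $\|\hat g_k-\nabla U_k(\theta)\|\le G\alpha$ for both $k$ as long as all segments traversed so far lie in $\Theta^\circ$.
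\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:prop}.

\subsection{Learning algorithm}
Given $\eps,\beta\in(0,1)$ and $\kappa\ge1$, set $q:=1/(2\kappa\Gamma)$ and $K:=\lceil\ln(4/\eps)/q\rceil$. For the epochs $j=1,\dots,K$, define
\begin{equation}\label{eq:param}
\eta_j:=e^{-qj},\quad \alpha_j:=\frac{\sqrt{\eps\eta_j}}{200\kappa},\quad n_j:=\Big\lceil\frac{13\sigma^2}{\alpha_j^2}\ln\frac{12(K-j+1)^2}{\beta}\Big\rceil,\quad h_j:=1-e^{-q/n_j}.
\end{equation}
Algorithm~\ref{alg} takes normalized steps, as \cite{fatkhullin} does without constraints. It stays in place if the estimated gradient is comparable to its error. Within an epoch, it updates $z$ from the gradient estimate and subtracts an allowance for that error.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State Set $\theta\leftarrow\theta(0)$, $z\leftarrow1$, $\eta\leftarrow1$.
\For{$j=1,\dots,K$}
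\State Compute \eqref{eq:batch} from $n_j$ trajectories at $\theta$, and set $z\leftarrow\max\{z,\hat m-\alpha_j\}$.
\For{$i=1,\dots,n_j$}
\State If $z\le\eta/4$, stop and return $\theta(\mathrm{out}):=\theta$.
\State Set $\hat g\leftarrow\hat g_r+\lambda\hat g_c$, with $\lambda$ from \eqref{eq:penalty}.
\State Set $v\leftarrow\frac{2\kappa h_j}{G}\frac{\hat g}{\|\hat g\|}$ if $\|\hat g\|\ge15G\alpha_j$, and $v\leftarrow0$ otherwise.
\State Set $z\leftarrow z+\langle\hat g_c,v\rangle-2G\alpha_j\|v\|$.
\State Apply \eqref{eq:rec}, then set $\theta\leftarrow\theta+v$ and $\eta\leftarrow(1-h_j)\eta$.
\EndFor
\EndFor
\State Return $\theta(\mathrm{out}):=\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}\label{sec:conv}
Safe exploration needs no further assumption. For optimality, we impose conditions only on
\[
\Theta_0:=\{\theta\in\Theta^\circ\mid J(\theta)\ge J(\theta(0))\}.
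\]
Let $d_t^\theta$ and $d_t^*$ be the laws of $(\ts_t,a_t)$ under $\theta$ and $\pi^*$. Write $\psi_t:=\nabla_{\theta_t}\log\pi_t^{\theta_t}$ and $F_t^\theta:=\E_{d_t^\theta}[\psi_t\psi_t^\top]$.
\begin{assumption}[Relaxed Fisher non-degeneracy on $\Theta_0$]\label{fisher}
For $\theta\in\Theta_0$ and $t\in[H-1]$, every non-zero eigenvalue of $F_t^\theta$ is at least $\mu_F>0$, and $\kappa\ge G^2/\mu_F$.
\end{assumption}
Let $u^\theta$ be the vector with blocks $(F_t^\theta)^\dagger\E_{d_t^*}[\psi_t]$. Then $\|u^\theta\|\le\kappa/G$ on $\Theta_0$. We define the \emph{one-sided transfer errors}
\begin{equation}\label{eq:bias}
b_r:=\sup_{\theta\in\Theta_0}\big(J^*-J(\theta)-\langle\nabla J(\theta),u^\theta\rangle\big)_+,\qquad
b_c:=\sup_{\theta\in\Theta_0}\big(f(\theta)-f^*+\langle\nabla f(\theta),u^\theta\rangle\big)_+.
\end{equation}
To compare with \cite{source}, let $V_r:=(H+1)J$ and $V_c:=1-f$, with advantage functions $A_{k,t}^\theta$, and let $\mu_{k,t}:=(F_t^\theta)^\dagger\E_{d_t^\theta}[\psi_tA^\theta_{k,t}]$. The transfer error $\eps_{bias}$ of \cite{source} is the supremum of $\E_{d_t^*}[(A_{k,t}^\theta-\mu_{k,t}^\top\psi_t)^2]$ over $t$, $k$ and all $\theta\in\Theta$. The performance difference and policy gradient identities \cite{klein} state that $V_k^*-V_k^\theta=\sum_t\E_{d_t^*}[A_{k,t}^\theta]$ and $\nabla_{\theta_t}V_k^\theta=\E_{d_t^\theta}[\psi_tA_{k,t}^\theta]$. Hence, on $\Theta^\circ$,
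\begin{equation}\label{eq:compare}
\big|V_k^*-V_k^\theta-\langle\nabla V_k^\theta,u^\theta\rangle\big|=\Big|\sum_t\E_{d_t^*}\big[A_{k,t}^\theta-\mu_{k,t}^\top\psi_t\big]\Big|\le H\sqrt{\eps_{bias}}.
\end{equation}
In particular, $b_r\le\sqrt{\eps_{bias}}$ and $b_c\le H\sqrt{\eps_{bias}}$.

This weakening matters whenever reward and safety compete. Suppose that Fisher non-degeneracy holds on all of $\Theta$, as in \cite{source}, and that $f^*=\rho$. For any $a>0$, a minimizer of $f(\theta)+a\|\theta-\theta(0)\|$ satisfies $f\le\rho-\nu$ and $\|\nabla f\|\le a$. Letting $a\to0$ in \eqref{eq:compare} gives $H\sqrt{\eps_{bias}}\ge\nu$, so $\eps_{bias}$ cannot vanish. (Limitations of uniform assumptions in unconstrained problems are discussed in \cite{beyond}, and gradient dominance on a level set is used in \cite{masiha}.) The errors \eqref{eq:bias} can vanish in this situation.

\begin{example}\label{example}
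Let $H=1$, $\rho\le1/4$ and $\nu\le\rho/8$. Action $b\in\{0,1\}$ earns reward $b$. It leads to an unsafe state with probability $\rho-4\nu+8\nu b$, and to the goal otherwise. The policy plays $b=1$ with probability $y=1/(1+e^{-\theta})$, starting from $y=1/4$. The optimum is $y^*=1/2$, where the constraint is active. On $\Theta_0$ we have $y\in[1/4,1/2)$, so the assumptions hold with $M_g=M_h=1$ and $\kappa=16/3$. The derivative of $y$ along $u^\theta$ is $y^*-y$. As $J$ and $f$ are affine in $y$, we get $b_r=b_c=0$.
\end{example}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{slater} and~\ref{smooth} hold. For any $\eps,\beta\in(0,1)$ and $\kappa\ge1$, Algorithm~\ref{alg} uses
\begin{equation}\label{eq:N}
\mathcal{O}\Big(\Gamma\kappa^3\,\frac{\rho}{\nu^2\eps^2}\,\ln\frac{2\Gamma\kappa}{\beta}\Big)
\end{equation}
trajectories, and with probability at least $1-\beta$ the following statements hold.
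\begin{enumerate}
\item Every iterate satisfies $f(\theta)\le\rho-\nu\eps/35$ and $J(\theta)\ge J(\theta(0))$.
\item Under Assumption~\ref{fisher},
\[
J^*-J(\theta(\mathrm{out}))\le\eps+\Err,\qquad \Err:=b_r+\frac6\nu\,b_c .
\]
\item If moreover $\|\nabla f(\theta)\|\ge\ell>0$ whenever $\theta\in\Theta_0$ and $\rho-f(\theta)\le2\nu$, then Point 2 holds with $\Err:=b_r+\min\{6/\nu,\,G/\ell\}\,b_c$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, follows the potential $W=J^*-J(\theta)+P(z,\eta)$. No operation increases $W$, which keeps the iterates in $\Theta_0$. There, gradient dominance bounds $J^*-J$ by the gradient of the Lagrangian plus the duality gap $\lambda m$. Since $P$ is homogeneous, lowering $\eta$ produces a term $-\lambda z$ that cancels this gap up to the error in $z$. Thus $W$ contracts at the same rate as $\eta$, while $\lambda$ stays bounded.

The hypotheses of \cite[Theorem 4.6]{source}, with Slater margin $\nu_s$ and constraint qualification constants $(p,\ell)$, imply all of ours with $\nu=\min\{\nu_s,p/2\}$. We then obtain its conclusions, safe exploration and a gap of $\eps$ plus a multiple of $\sqrt{\eps_{bias}}$, with the budget \eqref{eq:N}. If $\nu$ is a fixed fraction of $\rho$, this budget is linear in $1/\rho$. The bound $\rho N$ on the expected number of failures among $N$ safely executed trajectories is then independent of the risk level.

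\subsection{Necessity of the sample size}
In the next theorem, a learner knows the policy class and the family of problems. It may execute and return arbitrary randomized history-dependent policies, and it need not explore safely. We say that it \emph{solves} the family if, on each member, it returns a feasible policy with $J\ge J^*-2\eps$ with probability at least $1-\beta$. Algorithm~\ref{alg} does so whenever $\Err\le\eps$.

\begin{theorem}\label{lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\rho\le1/4$, $\nu\le\rho/8$, $\eps\le10^{-3}$ and $\beta\le1/8$. In each case below, there is a family of problems satisfying Assumptions~\ref{slater}, \ref{smooth} and~\ref{fisher} with $\Gamma\le2$, such that any learner solving it with at most $N$ trajectories obeys the stated bound.
\begin{enumerate}
\item For $\kappa=16/3$, the family has $H=1$ and $\Err=0$, and $N\ge c_0\,\dfrac{\rho}{\nu^2\eps^2}\ln\dfrac1\beta$.
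\item For $\kappa\ge\kappa_0$ and $\rho\le c_0/\kappa$, the family has $H=2$, Fisher rank three on $\Theta_0$ and $\Err\le\eps$, and
\[
N\ge c_0\,\kappa^3\frac{\rho}{\nu^2\eps^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Point 1 is a two-point argument of the kind used in \cite{vaswani}. For Point 2, we hide the least risky action in the hyperbolic plane. The use of this plane for noisy optimization lower bounds is due to Hamilton and Moitra \cite{hamilton}. Locating the action amounts to learning about $\kappa$ binary digits one after another. Each digit changes the failure probability by about $\eps\nu/\kappa$, so it costs about $\rho\kappa^2/(\eps\nu)^2$ trajectories. The decision is made in a hazardous state that is visited with probability about $1/\kappa$. This state can carry a constant fraction of the risk because $\rho\le c_0/\kappa$.

\paragraph{Discussion.}
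For bounded $\Gamma$ and rare failures, the two theorems match up to the factor $\ln(\kappa/\beta)$. For fixed $\kappa$ they match up to a constant. In the worst case, safe exploration within the policy class therefore costs at most this logarithm. The lower bounds concern the hypotheses of Theorem~\ref{main}. We do not claim them for the narrower class with small $\eps_{bias}$ on all of $\Theta$, and Point 2 uses a large parameter dimension, which \eqref{eq:N} does not depend on.

\section{Conclusions and future directions}\label{sec:concl}
We showed that learning under a reach-avoid constraint with rare failures takes $\kappa^3\rho/(\nu\eps)^2$ trajectories, up to a logarithm. This rate is attained by a method that never executes an infeasible policy or one worse than its starting point, with high probability. Three questions remain open: the optimal power of $\kappa$ when $\rho$ is much larger than $1/\kappa$, the optimal dependence on $H$ (which enters \eqref{eq:N} through $\kappa$), and whether the factor $\Gamma$ is needed.

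\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
\begin{proof}
The trajectory law has density $p_\theta$ with respect to a measure that does not depend on $\theta$. By Scheff\'e's lemma $f$ is continuous, so $\Theta^\circ$ is open. The blocks $\theta_t$ are disjoint. Hence, on $\Theta^\circ$,
\[
\|\psi_\theta\|\le G,\qquad \|\psi_\theta\psi_\theta^\top+\nabla\psi_\theta\|\le L,
\]
and $p_{\theta+v}\le e^{G\|v\|}p_\theta$ along segments in $\Theta^\circ$. By dominated convergence,
\[
\nabla U_k=\E^\theta[Y_k\psi_\theta],\qquad \nabla^2U_k=\E^\theta[Y_k(\psi_\theta\psi_\theta^\top+\nabla\psi_\theta)].
\]
Since $R\in[0,1]$ and $\E^\theta[\phi^2]=f(\theta)\le\rho$, we have
\begin{equation}\label{eq:moments}
\E^\theta[Y_k^2]\le\sigma^2,\qquad |Y_k|\le\sigma^2 .
\end{equation}
This gives the derivative bounds. Up to its first exit from $\Theta^\circ$, the function $m$ decreases along the segment by at most $G\sigma\|v\|<m(\theta)$. By continuity there is no exit. This proves Point 1.

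For Point 2, we use the Bernstein form of \cite[Theorem 3.4]{pinelis}. If a martingale $X_i$ in a Hilbert space starts at zero, has increments of norm at most $a$, and has conditional second moments that sum to at most $V$, then
\[
\PP\big(\max_i\|X_i\|\ge x\big)\le2\exp\Big(-\frac{x^2}{2V+2ax/3}\Big).
\]
For a step whose segment lies in $\Theta^\circ$, differentiating $(p_{\theta+sv}/p_\theta)\psi_{\theta+sv}$ in $s\in[0,1]$ shows that the correction in \eqref{eq:rec} has norm at most
\[
|Y_k|\,e^{G\|v\|}L\|v\|\le2G|Y_k|/n.
\]
Here we used $G\|v\|\le1/n\le1/2$. The conditional mean of the correction is $\nabla U_k(\theta+v)-\nabla U_k(\theta)$.

Stop the process before the first step whose segment leaves $\Theta^\circ$. This is decided before the trajectory for that step is drawn. The error $\hat g_k-\nabla U_k(\theta)$ is then a martingale with $n$ batch increments and at most $n$ step increments. By \eqref{eq:moments}, we may take $a=4G\sigma^2/n$ and $V=5G^2\sigma^2/n$. With $x=G\alpha$, the tail bound is at most $2\exp(-n\alpha^2/(13\sigma^2))$. The same bound holds for $\hat m-m(\theta)$, with $a=V=\sigma^2/n$ and $x=\alpha$. A union bound over the three estimators completes the proof.
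\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{app:main}
We first prove gradient dominance of the Lagrangian, the analogue of \cite[Lemma A.2]{source}.

\begin{lemma}\label{gd}
Assume the hypotheses of Point 2 or Point 3 of Theorem~\ref{main}, with the corresponding $\Err$. Let $\theta\in\Theta_0$ and $\lambda\in[0,6]$, where $\lambda=0$ or $m(\theta)\le2$. Then
\[
J^*-J(\theta)\le\lambda m(\theta)+\frac{2\kappa}{G}\|\nabla J(\theta)+\lambda\nabla m(\theta)\|+\Err .
\]
\end{lemma}
\begin{proof}
Let $g:=\nabla J+\lambda\nabla m$. By \eqref{eq:bias} and $f^*\le\rho$,
\[
\langle\nabla J,u^\theta\rangle\ge J^*-J-b_r,\qquad \langle\nabla m,u^\theta\rangle\ge-m-b_c/\nu.
\]
Since $\|u^\theta\|\le\kappa/G$, we obtain
\[
J^*-J\le\lambda m+\frac\kappa G\|g\|+b_r+\frac\lambda\nu b_c .
\]
This proves the claim for Point 2, and for Point 3 when $\lambda=0$. It remains to obtain the coefficient $G/\ell$ when $m(\theta)\le2$. We may assume $Gb_c/\ell\le1$, because $J^*-J\le1$. From $\|g\|\ge\lambda\ell/\nu-G$ we get
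\[
\frac\lambda\nu b_c\le\frac G\ell b_c+\frac{b_c}{\ell}\|g\|\le\frac G\ell b_c+\frac\kappa G\|g\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
During epoch $j$, the threshold $\eta$ decreases from $e^{-q(j-1)}$ to $\eta_j$. Since $q\le1/2$, we have $\eps/7\le\eta_K\le\eps/4$. Fix a step in epoch $j$, drop the index $j$ from $\alpha,n,h$, and mark values after the step by a superscript $+$. By \eqref{eq:param} and $h\le q/n$,
\begin{equation}\label{eq:sizes}
\alpha\le\frac{\eta^+}{50},\qquad \frac\sigma n\le\alpha,\qquad h\le\frac{\alpha^2}{26\kappa\sigma^2},\qquad \|v\|\le\frac{2\kappa h}{G}\le\frac{G}{Ln}.
\end{equation}
If epoch $j$ starts in $\Theta^\circ$, the event in Proposition~\ref{prop} fails with conditional probability at most $\beta/(2(K-j+1)^2)$. These probabilities sum to less than $\beta$. From now on, we assume that none of these failures occurs. A step is executed only if $z>\eta/4$, so $\lambda\le6$ at every step.

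\textbf{Step 1: safe exploration.}
We show by induction that the path stays in $\Theta^\circ$ and that $z\le m(\theta)$. This holds initially, and line 3 preserves it. At a step, \eqref{eq:sizes} gives
\[
G\sigma\|v\|\le\sigma/n\le\alpha<\eta/4<z\le m(\theta).
\]
Hence the segment lies in $\Theta^\circ$, and $m(\theta^+)\ge\eta/4-\alpha\ge\eta/5\ge\eps/35$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|U_k(\theta^+)-U_k(\theta)-\langle\hat g_k,v\rangle|\le G\alpha\|v\|+\tfrac12L\sigma\|v\|^2\le2G\alpha\|v\|.
\end{equation}
By line 8, the step changes $m(\theta)-z$ by an amount in $[0,4G\alpha\|v\|]\subset[0,4\alpha/n]$. This completes the induction. Since $m(\theta)-z\le2\alpha$ after line 3, we also have, throughout the epoch,
\begin{equation}\label{eq:slack}
0\le m(\theta)-z\le6\alpha .
\end{equation}

\textbf{Step 2: the potential does not increase.}
Let $W:=J^*-J(\theta)+P(z,\eta)$. Initially $W=J^*-J(\theta(0))\le1$. Line 3 does not increase $W$, because $P$ is nonincreasing in $z$.

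For a step, put $\varsigma:=z^+-(1-h)z$. The function $P$ is positively homogeneous of degree one, and $\partial_zP$ is $(8/\eta)$-Lipschitz in $z$. Therefore
\[
P(z^+,\eta^+)=(1-h)P\Big(z+\frac{\varsigma}{1-h},\eta\Big)\le(1-h)P(z,\eta)-\lambda\varsigma+\frac{4\varsigma^2}{\eta^+}.
\]
Using $\|\hat g_c\|\le G(\sigma+\alpha)$ and $0<z\le\sigma$, we find $|\varsigma|\le2\kappa h(\sigma+3\alpha)+h\sigma\le4\kappa\sigma h$. By \eqref{eq:sizes}, $4\varsigma^2/\eta^+\le2\kappa\alpha h$. Thus
\begin{equation}\label{eq:pstep}
P(z^+,\eta^+)\le(1-h)P(z,\eta)-\lambda(z^+-z)-h\lambda z+2\kappa\alpha h .
\end{equation}

\emph{Case 1: $v\ne0$.} Here $G\alpha\|v\|=2\kappa\alpha h$. Combining \eqref{eq:taylor} for $k=r$, line 8 and \eqref{eq:pstep}, the error terms total $(2+2\lambda+1)G\alpha\|v\|\le15G\alpha\|v\|$. Hence
\[
W^+\le W-h\Big(P+\lambda z+\frac{2\kappa}{G}\big(\|\hat g\|-15G\alpha\big)\Big)\le W.
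\]

\emph{Case 2: $v=0$.} Only $\eta$ changes, and $\partial_\eta P=4(1-z^2/\eta^2)_+\ge0$ for $z>0$. So again $W^+\le W$.

Since $P\ge0$, every iterate has $J(\theta)\ge J(\theta(0))$. Together with Step 1, this proves Point 1 and shows that all iterates lie in $\Theta_0$.

\textbf{Step 3: contraction.}
In Case 2 we have $\|\hat g\|<15G\alpha$. Using \eqref{eq:pstep} there, we see that in both cases
\[
W^+\le W-h\Big(P+\lambda z+\frac{2\kappa}{G}\big(\|\hat g\|-16G\alpha\big)\Big).
\]
If $\lambda>0$, then $z<\eta\le1$, so $m(\theta)\le2$ by \eqref{eq:slack}. Thus Lemma~\ref{gd} applies. Moreover, $\|\hat g-\nabla J-\lambda\nabla m\|\le7G\alpha$ and $\lambda z\ge\lambda m-36\alpha$. The bracket is therefore at least $W-\Err-82\kappa\alpha$. As $82\kappa\alpha\le\frac12\sqrt{\eps\eta^+}$,
\[
W^+-\Err\le(1-h)(W-\Err)+\tfrac h2\sqrt{\eps\eta^+}.
\]
Divide by $\eta^+=(1-h)\eta$ and use $h/\eta^+=1/\eta^+-1/\eta$ to get
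\[
\frac{W^+-\Err}{\eta^+}\le\frac{W-\Err}{\eta}+\sqrt\eps\Big(\frac1{\sqrt{\eta^+}}-\frac1{\sqrt\eta}\Big).
\]
Summing over the steps shows that $W\le\Err+\eta+\sqrt{\eps\eta}$ at all times.

If all epochs are completed, then $\eta\le\eps/4$ and $J^*-J\le W\le\Err+\eps$. If the algorithm stops at line 5, then $P\ge9\eta/4$, so
\[
J^*-J\le\Err+\sqrt{\eps\eta}-\tfrac54\eta\le\Err+\eps/5.
\]
This proves Points 2 and 3.

\textbf{Step 4: number of trajectories.}
We have $\eta_{K-i}\ge e^{qi}\eps/7$. Hence
\[
2\sum_{j=1}^Kn_j=\mathcal{O}\Big(\frac{\kappa^2\sigma^2}{\eps^2}\sum_{i\ge0}e^{-qi}\ln\frac{12(i+1)^2}{\beta}\Big)=\mathcal{O}\Big(\frac{\kappa^2\sigma^2}{q\,\eps^2}\ln\frac1{q\beta}\Big),
\]
where the last step is Jensen's inequality for the geometric distribution. This is \eqref{eq:N}.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{app:lower}
We use the chain rule for relative entropy and three standard inequalities \cite[Chapter 2]{tsybakov}. For Bernoulli laws, $\mathrm{KL}(x\|x')\le(x-x')^2/(x'(1-x'))$. For any event $B$,
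\[
|\PP(B)-\QQ(B)|\le\sqrt{\mathrm{KL}(\QQ\|\PP)/2},\qquad \PP(B)+\QQ(B^c)\ge\tfrac12e^{-\mathrm{KL}(\QQ\|\PP)}.
\]

\begin{proof}[Proof of Point 1]
Take Example~\ref{example} and a copy in which both failure probabilities are larger by $40\nu\eps$. The copy has $y^*=1/2-5\eps$ and satisfies the assumptions with $b_r=b_c=0$ for the same reasons. A correct output has $y\ge1/2-4\eps$ in the first problem and $y\le1/2-5\eps$ in the second. All failure probabilities lie in $[\rho/2,1/2]$, so each trajectory contributes at most $6400\nu^2\eps^2/\rho$ to the relative entropy. Hence $2\beta\ge\frac12\exp(-6400N\nu^2\eps^2/\rho)$, which gives the claim because $\beta\le1/8$.
\end{proof}

For Point 2, we first build a risk function on the hyperbolic plane, then a Euclidean parameterization, and finally the control problem. Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $D$ is larger than a suitable absolute constant.

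Let $\UU$ be the upper half-plane with the metric of curvature $-1$, distance $\dd$, and base point $o:=\mathrm{i}$. For $x\in\UU$, let $k_x$ be the probability law with density $\pi^{-1}\cosh^{-3}\dd(x,\cdot)$ with respect to hyperbolic area. In polar coordinates one finds $\E_{a\sim k_x}[\cosh\dd(x,a)]=2$, so $\E_{a\sim k_x}[e^{\dd(x,a)}]\le4$. The gradient and Hessian of the log-density in $x$ have norm at most $3$. Let $c_1$ be the $k_x$-mass of a ball of radius $1/2$ centered at distance $1$ from $x$.

For $\zeta\in[0,1)$, put $\xi:=\zeta+\mathrm{i}e^{-D}$, so that $\dd(o,\xi)\le D+1$. With $\Omega:=1/(c_1\eps)$, define
\[
\omega^{(1)}(s):=\min\{s/D,4\},\qquad \omega^{(2)}(s):=\min\{(e^{s-2D}-1)_+,\Omega\},
\]
\[
\omega_\zeta(a):=\omega^{(1)}(\dd(a,\xi))+\omega^{(2)}(\dd(a,o)),\qquad g(x):=\E_{a\sim k_x}[\omega_\zeta(a)].
\]
Then $\omega_\zeta\ge0$ and $\omega_\zeta(\xi)=0$. The second term does not depend on $\zeta$. Its purpose is to keep the feasible set bounded.

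\begin{lemma}\label{landscape}
There is an absolute constant $C_1$ such that every $x$ with $g(x)<1/\eps$ satisfies $\dd(x,o)\le R_0:=2D+\ln(1+\Omega)$ and
\[
g(x)\le C_1D\,\big\langle\nabla g(x),\nabla_x\ln\cosh\dd(x,\xi)\big\rangle+4/D .
\]
\end{lemma}
\begin{proof}
Write $r:=\dd(x,\xi)$ and $t:=\dd(x,o)$. By rotational symmetry, $g(x)=g_1(r)+g_2(t)$, where $g_i$ is the average of the $i$th term. The bounds on $k_x$ give
\begin{equation}\label{eq:gup}
g_1(r)\le\min\{4,(r+2)/D\},\qquad g_2(t)\le4e^{t-2D},\qquad |g_2'|\le3g_2 .
\end{equation}
We claim that $g_i'\ge0$, that $g_i(s)\ge c_1\omega^{(i)}(s+\frac12)$, and that
\begin{equation}\label{eq:glow}
g_i'(s)\ge c\big(\omega^{(i)}(s+\tfrac12)-\omega^{(i)}(s-\tfrac12)\big)\qquad\text{for }s\ge1 .
\end{equation}
Let $x$ be at distance $s$ from the relevant center, $\xi$ or $o$, and let $e$ be the unit vector at $x$ pointing away from it. Reflect in the geodesic through $x$ orthogonal to $e$. The derivative of the density of $k_x$ along $e$ is odd under this reflection and positive on the far side. A point on the far side is at least as far from the center as its mirror image. Pairing each point with its image therefore writes $g_i'(s)$ as the integral of a nonnegative function over the far side. Now consider the ball of radius $1/2$ around $\exp_x(e)$. Its points are at distance at least $s+\frac12$ from the center, and for $s\ge1$ their images are at distance at most $s-\frac12$. Restricting the integrals to this ball proves the claim.

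In particular, $g(x)<1/\eps$ forces $\omega^{(2)}(t+\frac12)<\Omega$, and so $t\le R_0$.

The inner product in the lemma equals $\tanh(r)\,(g_1'(r)+g_2'(t)\cos\vartheta)$, where $\vartheta$ is the angle at $x$ in the triangle $o,x,\xi$. If $t\ge D+2$, this angle is acute, since the opposite side is shorter than $t$. The law of sines then gives $\sin\vartheta\le\sinh(D+1)/\sinh t\le1/e$, so $\cos\vartheta\ge1/2$. If $t<D+2$, then $|g_2'(t)|\le Ce^{-D}$ by \eqref{eq:gup}. We distinguish three cases.

\emph{Case 1: $t\ge2D$.} Then $r\ge1$. Since $\omega^{(2)}(t+\frac12)<\Omega$, \eqref{eq:glow} gives $g_2'(t)\ge ce^{t-2D}$. By \eqref{eq:gup}, the inner product is at least $c\,g(x)$.

\emph{Case 2: $t<2D$ and $r\ge1$.} Then $r\le3D+1$, so $g_1'(r)\ge c/D$. The inner product is at least $c/D$ for large $D$, while $g(x)\le8$.

These two cases determine $C_1$.

\emph{Case 3: $r<1$.} Then $t<D+2$, so $g(x)\le3/D+Ce^{-D}$ and the inner product is at least $-Ce^{-D}$. The inequality holds for large $D$.
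\end{proof}

Next, we represent a hyperbolic ball by Euclidean parameters, with constants that do not depend on its radius.

\begin{lemma}\label{embed}
For every $R_0$ there are a dimension $d$, an open set $O\subset\R^d$ and a smooth map $(x,y):O\to\UU\times[\frac18,\frac78)$ with the following properties.
\begin{enumerate}
\item The set $\mathcal{T}:=\{\theta\in O\mid\dd(x(\theta),o)\le R_0,\ y(\theta)\le\frac12\}$ is compact and contains a point with $(x,y)=(o,\frac14)$.
\item The first and second covariant derivatives of $(x,y)$ are bounded by $C$.
\item Where $y\ge\frac14$, the differential of $(x,y)$ has three singular values that are at least $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\{x_i\}$ be a maximal $1$-separated subset of the ball $B(o,R_0+3)$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define $\iota:\UU\to\R^d$ by the three-dimensional blocks
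\[
\iota_i(x):=\varphi(\dd(x,x_i))\,\big(1,\exp_{x_i}^{-1}x\big).
\]
By a volume comparison, at most $C$ blocks are non-zero near any point. By homogeneity of $\UU$, the first three covariant derivatives of $\iota$ are therefore bounded by $C$.

Let $x\in B(o,R_0+3)$ and $\|\iota(x)-\iota(x')\|\le1/2$. Choose $x_i$ within distance $1$ of $x$. The first entry of $\iota_i(x')$ is at least $1/2$. Dividing by it gives $\|\exp_{x_i}^{-1}x-\exp_{x_i}^{-1}x'\|\le4\|\iota(x)-\iota(x')\|$, and hence
\begin{equation}\label{eq:inv}
\dd(x,x')\le C_2\|\iota(x)-\iota(x')\|
\end{equation}
for an absolute constant $C_2$. In particular, the differential $\mathrm{d}\iota$ has singular values at least $1/C_2$ on this ball.

For a small absolute constant $r_0$, let $O$ consist of all $\theta$ with $\|\theta-\iota(\bar x)\|<r_0$ for some $\bar x\in B(o,R_0+1)$. By \eqref{eq:inv}, every $x'$ with $\|\theta-\iota(x')\|\le r_0$ lies in the convex ball $B(\bar x,2C_2r_0)$. On this ball, the Hessian of $\frac12\|\theta-\iota(\cdot)\|^2$ is
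\[
\Sigma=\mathrm{d}\iota^\top\mathrm{d}\iota-\langle\theta-\iota,\nabla^2\iota\rangle,
\]
whose eigenvalues lie in $[c,C]$ if $r_0$ is small enough. So this function has a unique global minimizer $x(\theta)$. By the implicit function theorem, $x(\theta)$ is smooth, $\mathrm{d}x=\Sigma^{-1}\mathrm{d}\iota^\top$, and its second derivative is bounded by $C$. Set
\[
y(\theta):=\frac18+\frac{3}{4r_0^2}\|\theta-\iota(x(\theta))\|^2,\qquad\text{so that}\qquad \nabla y=\frac{3}{2r_0^2}\big(\theta-\iota(x(\theta))\big).
\]
This gives Point 2. The rows of $\mathrm{d}x$ are tangent to the image of $\iota$, while $\nabla y$ is normal to it and has norm at least $c$ when $y\ge\frac14$. This gives Point 3. Finally, a critical point in the ball above is the minimizer. Thus $\mathcal{T}$ is the set of all $\iota(x)+v$ with $\dd(x,o)\le R_0$, $v$ normal at $x$, and $\|v\|^2\le r_0^2/2$. This gives Point 1.
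\end{proof}

\begin{proof}[Proof of Point 2 of Theorem~\ref{lower}]
\textbf{Step 1: the control problems.}
By symmetry, the Fisher information of $k_x$ is $I_0$ times the hyperbolic metric, for an absolute constant $I_0>0$. Put
\[
w:=\frac{3}{I_0C_1D},\qquad \gamma:=200\eps\nu,\qquad \rho_0:=\rho-4\nu\ge\rho/2 .
\]
An action is a pair $(a,b)\in\UU\times\{0,1\}$. All $\omega_\zeta$ equal the same constant outside a bounded set. Adding a point at infinity thus makes the action space compact and only duplicates existing actions, so we ignore this point.

At $s_0$, an action with $b=0$ leads to a hazardous state $s^{\rm h}$ with probability $w$, and to a routine state $s^{\rm r}$ otherwise. An action with $b=1$ leads to a detour state $s^{\rm d}$. These four states lie in $\mathcal{K}\setminus\mathcal{G}$. At time $1$, the action $(a,b)$ earns reward $b$ and leads to an unsafe state with probability
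\[
8\nu b\ \text{ at }s^{\rm r},\qquad 8\nu b+\frac{\rho_0+\gamma\omega_\zeta(a)}{w}\ \text{ at }s^{\rm h},\qquad 8\nu b+\rho_0+\gamma\omega_\zeta(a)\ \text{ at }s^{\rm d}.
\]
Otherwise it leads to the goal. All other rewards are zero. Since $\gamma\omega_\zeta\le C\nu$, these probabilities are at most $1/2$ when $\rho\le c/D$.

Every policy is a mixture of deterministic plans. The \emph{query} of a plan is the point $a$ that it plays at $s^{\rm d}$ if it takes the detour, and the point it would play at $s^{\rm h}$ otherwise. If $y$ is the probability that a policy plays $b=1$ at time $1$, then
\begin{equation}\label{eq:values}
J=y/3,\qquad f=\rho+8\nu(y-\tfrac12)+\gamma\,\E[\omega_\zeta(a)],
\end{equation}
where the expectation is over its query. Hence $J^*=1/6$ and $f^*=\rho$. Let $\pi^*$ take the detour and then play $a=\xi$ with $y=1/2$.

\textbf{Step 2: the policy class.}
At time $0$, the policy has no parameter and plays $(o,0)$. At time $1$, let $\pi_{x,y}$ draw $b\sim\mathrm{Bernoulli}(y)$ and, independently, $a\sim k_x$ at $s^{\rm h}$ and $s^{\rm d}$, and $a\sim k_o$ at $s^{\rm r}$. Take the map of Lemma~\ref{embed} and a smooth $\chi:\R^d\to[0,1]$ that has compact support in $O$ and equals $1$ near $\mathcal{T}$. Define
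\[
\pi_1^\theta:=\chi(\theta)\,\pi_{x(\theta),y(\theta)}+(1-\chi(\theta))\,\pi_{o,3/4}.
\]
This class does not depend on $\zeta$. By \eqref{eq:values} and Lemma~\ref{landscape}, $\pi_{x,y}$ is infeasible if $y>1/2$, if $g(x)\ge1/\eps$, and in particular if $\dd(x,o)>R_0$. Since $f$ is linear in the mixture, $\Theta\subset\mathcal{T}$ and $g(x(\theta))<1/\eps$ on $\Theta$. By the chain rule, Assumption~\ref{smooth} holds with absolute constants. Enlarging $M_g$ gives $\Gamma\le2$.

Choose $\theta(0)$ with $(x,y)=(o,\frac14)$. By \eqref{eq:gup}, $g(o)\le5$, so its margin is at least $2\nu-1000\eps\nu\ge\nu$. Thus Assumption~\ref{slater} holds, and $y\in[\frac14,\frac12]$ on $\Theta_0$.

For $\theta\in\Theta_0$, let $T$ be the $3\times d$ differential of $(x,y)$ in an orthonormal frame. Then
\[
F_1^\theta=T^\top\bar FT,\qquad \bar F=\mathrm{diag}\Big(wI_0,\ wI_0,\ \frac1{y(1-y)}\Big).
\]
By Lemma~\ref{embed}, $F_1^\theta$ has rank three, with non-zero eigenvalues at least $c/D$. So $G^2/\mu_F\le C_3D$ for an absolute constant $C_3$. We set $D:=\kappa/C_3$, and Assumption~\ref{fisher} holds.

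As $T$ has full row rank, $T(F_1^\theta)^\dagger T^\top=\bar F^{-1}$. Evaluating the mean score under $\pi^*$ gives
\[
Tu^\theta=\big(-C_1D\,\nabla_x\ln\cosh\dd(x,\xi),\ \tfrac12-y\big).
\]
Inserting this and \eqref{eq:values} into \eqref{eq:bias} yields $b_r=0$ and
\[
f-f^*+\langle\nabla f,u^\theta\rangle=\gamma\big(g-C_1D\langle\nabla g,\nabla_x\ln\cosh\dd(x,\xi)\rangle\big)\le\frac{4\gamma}{D},
\]
by Lemma~\ref{landscape}. Hence $\Err\le4800\eps/D\le\eps$ for large $D$.

\textbf{Step 3: a correct output locates $\zeta$.}
By \eqref{eq:values}, a feasible policy with $J\ge J^*-2\eps$ has $\E[\omega_\zeta(a)]\le48\nu\eps/\gamma<1/4$. By Markov's inequality, its query satisfies $\dd(a,\xi)<D/2$ with probability greater than $1/2$. Such a query has $|\mathrm{Re}\,a-\zeta|\le e^{-D}\sinh(D/2)\le e^{-D/2}$. A median $\hat\zeta$ of $\mathrm{Re}\,a$ under the output policy therefore satisfies $|\hat\zeta-\zeta|\le e^{-D/2}$.

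Let $M:=\lfloor\rho D^2/(20000\gamma^2)\rfloor$, which is at least $1$ for large $D$. We may assume that the learner uses exactly $N$ trajectories. Append $2M$ further trajectories with query $\hat\zeta+\mathrm{i}$, and denote all queries by $a_1,\dots,a_{N+2M}$.

\textbf{Step 4: information at one scale.}
Draw $\zeta$ uniformly from $[0,1)$, and let $I_j$ be the dyadic interval of length $2^{-j}$ that contains it. Define
\[
v_j(a):=\min\Big\{1,\frac{2^{-j}}{\mathrm{dist}(\mathrm{Re}\,a,I_j)}\Big\}^2,
\]
which is nonincreasing in $j$. For each fixed $a$, we claim that
\begin{equation}\label{eq:scale}
\mathrm{Var}(\omega_\zeta(a)\mid I_j)\le\frac{32}{D^2}v_j(a),\qquad \E[v_{j+10}(a)\mid I_j]\le\frac{7}{2^{10}}v_j(a).
\end{equation}
Let $X:=|\mathrm{Re}\,a-\zeta|$. The distance formula reads $\cosh\dd(a,\xi)=A+A'X^2$, where $A\ge1$ and $A'>0$ do not depend on $\zeta$. The derivative of $\dd(a,\xi)$ with respect to $\ln X$ is thus at most $2(\cosh\dd-1)/\sinh\dd\le2$. Consequently, $\mathrm{Var}(\omega_\zeta(a)\mid I_j)\le4D^{-2}\mathrm{Var}(\ln X\mid I_j)$.

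If $\mathrm{dist}(\mathrm{Re}\,a,I_j)\ge2^{-j}$, then $\ln X$ varies by at most $\sqrt{v_j(a)}$ over $I_j$, and $v_{j+10}(a)\le4^{-10}v_j(a)$. Otherwise $v_j(a)=1$ and $X\le2^{1-j}$, so
\[
\mathrm{Var}(\ln X\mid I_j)\le2\int_0^2\ln^2(2/s)\,ds=8.
\]
In this case, the values of $v_{j+10}(a)$ over the $2^{10}$ subintervals sum to at most $3+2\sum_{i\ge1}i^{-2}<7$. This proves \eqref{eq:scale}.

Let $S_j(n):=\sum_{i\le n}v_j(a_i)$. Let $T_j$ be the first $n$ with $S_j(n)\ge2M$, or $N+2M$ if there is none. Then $S_j(T_j)\le3M$. Consider the event
\[
B_j:=\{S_{j+10}(T_j)\ge M\}.
\]
Let $\PP$ be the joint law of $\zeta$ and the interaction. Let $\QQ_j$ be the law obtained when the system uses $\bar\omega:=\E[\omega_\zeta\mid I_j]$ in place of $\omega_\zeta$. Under $\QQ_j$, the interaction and $T_j$ are independent of $\zeta$ given $I_j$. By \eqref{eq:scale} and Markov's inequality, $\QQ_j(B_j)\le21/2^{10}$.

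On either route, a trajectory with query $a$ contributes at most
\[
\frac{2\gamma^2}{\rho_0}\big(\omega_\zeta(a)-\bar\omega(a)\big)^2
\]
to the relative entropy. For the route through $s^{\rm h}$, the factor $1/w$ in the Bernoulli bound cancels the probability $w$ of the visit. Restrict both laws to $\zeta$ and the interaction up to $T_j$, which determine $B_j$. The chain rule, conditional independence and \eqref{eq:scale} give
\[
\mathrm{KL}(\QQ_j\|\PP)\le\frac{4\gamma^2}{\rho}\cdot\frac{32}{D^2}\cdot3M\le0.0192.
\]
By Pinsker's inequality, $\PP(B_j)\le21/2^{10}+\sqrt{0.0096}<1/8$.

\textbf{Step 5: summing over scales.}
Let $Q:=\lfloor D/20\rfloor$ and consider $j=0,10,\dots,10(Q-1)$. By Markov's inequality, with probability at least $3/4$ at most half of these events $B_j$ occur. The output is correct with probability at least $7/8$. Fix an outcome in which both happen.

Since $e^{-D/2}\le2^{-j}$, each appended query has $v_j=1$, so $S_j(T_j)\ge2M$. Whenever $B_j$ does not occur, it follows that
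\[
\sum_{i=1}^{N+2M}\big(v_j(a_i)-v_{j+10}(a_i)\big)\ge S_j(T_j)-S_{j+10}(T_j)\ge M .
\]
The left-hand sides are nonnegative for all $j$, and their sum over $j$ telescopes to at most $N+2M$. Hence
\[
N\ge M\Big(\frac Q2-2\Big)\ge c\,\frac{\rho D^3}{\gamma^2}\ge c_0\,\kappa^3\frac{\rho}{\nu^2\eps^2}. \qedhere
\]
\end{proof}
\end{document}
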